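# 次数制約付きグラフ向き付けのペナルティ最小化に対する動的計画法の限界

Claude

*Autonomous unpublished manuscript*

**あらまし** 任意の非減少ペナルティ関数を許す次数制約付き向き付け問題について，次を示す．(i) 木幅 τ ≥ 3 のグラフでは，min と加算のみを用いる動的計画法は最悪の場合 $(\Delta/480)^{2\tau-2}$ 回以上の演算を要する．(ii) 計算時間 $\varphi(\tau)\Delta^{c\tau}|I|^{O(1)}$ のアルゴリズムが存在すれば，固定した k に対する最小重み k-クリーク問題は $N^{0.831ck+O(1)}$ 時間で解ける．(iii) 木では，代数的計算木モデルで $\Omega(n\log\Delta)$ 時間が必要であるが，次数下界の総和が $O(n)$ ならば線形時間で解ける．

# Limits of Dynamic Programming for Minimum Penalty Degree Constrained Orientation

**Abstract** In Minimum Penalty Degree Constrained Orientation, each vertex $v$ pays $g(x)$ when its outdegree misses an interval $[a_v,b_v]$ by $x$, and the total payment is to be minimized. For an arbitrary non-decreasing $g$, Asahiro, Jansson, Miyano and Ono solved the problem in $O(n\log\Delta)$ time on trees and in $O(\tau^2\Delta^{2\tau+2}n)$ time on graphs of treewidth $\tau$, where $\Delta$ is the maximum degree. We ask how far these bounds can be lowered, and prove the following. (i) For every $\tau\ge3$, dynamic programming that uses only min and $+$ needs $(\Delta/480)^{2\tau-2}$ operations in the worst case. Its optimal exponent is therefore $2\tau\pm O(1)$, whereas exponent $\tau+1$ suffices for pathwidth $\tau$. (ii) Any algorithm with running time $\varphi(\tau)\Delta^{c\tau}|I|^{O(1)}$, where $|I|$ is the binary input length, solves Minimum Weight $k$-Clique on $N$ vertices in $N^{0.831ck+O(1)}$ time, for fixed $k$ and polynomially bounded weights. This holds for one fixed $g$. (iii) On trees, $O(n\log\Delta)$ is optimal for algebraic computation trees, but linear time is possible for every $g$ when $\sum_v a_v=O(n)$.

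## 1. Introduction

### 1.1 Problem and summary of results

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, $m$ edges and maximum degree $\Delta$. We write $d(v)$ for the degree of $v$, and $d^+_\Lambda(v)$ and $d^-_\Lambda(v)$ for its outdegree and indegree under an orientation $\Lambda$. We put $[N]=\{0,\dots,N-1\}$.

Every vertex has integer bounds $0\le a_v\le b_v$, which may exceed $d(v)$. A *penalty function* is a non-decreasing real function $g$ on the non-negative integers with $g(0)=0$. The penalty of $v$ at outdegree $k$ is
$$P_{v,k}=g(\max\{a_v-k,\ k-b_v,\ 0\}).$$
Minimum Penalty Degree Constrained Orientation (MPDCO) [2] asks for the minimum of $\sum_vP_{v,d^+_\Lambda(v)}$ over all $\Lambda$.

For example, take a triangle with all bounds zero. A cyclic orientation costs $3g(1)$ and an acyclic one costs $g(1)+g(2)$. The first is better for $g(x)=x^2$, and the second for $g(x)=\min\{x,1\}$.

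Asahiro, Jansson, Miyano and Ono [2] showed that MPDCO is polynomially solvable for convex $g$ and APX-hard for step functions. For arbitrary $g$, they gave an $O(n\log\Delta)$ time dynamic program on trees. Their journal paper [3] extends it to treewidth $\tau$, with running time $O(\tau^2\Delta^{2\tau+2}n)$.

Both running times exceed the amount of information that has to be stored. On trees, $O(n)$ numbers suffice, and the logarithm comes from sorting. For treewidth $\tau$, tables of size $(\Delta+1)^{\tau+1}$ suffice, and the exponent doubles because two tables are merged by trying all pairs of entries. We study whether these losses are necessary.

A *pure dynamic program* for $(G,a,b)$ is a circuit of binary min and $+$ gates, whose inputs are the values $P_{v,k}$ and real constants, and which outputs the optimum for every penalty function. The circuit may depend arbitrarily on $(G,a,b)$. In particular, it need not follow a tree decomposition. Our results are as follows:

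(1) For every $\tau\ge3$ there are graphs of treewidth at most $\tau$, with $\Delta$ arbitrarily large and $n=O(\tau^3\Delta)$, on which every pure dynamic program has at least $(\Delta/480)^{2\tau-2}$ gates. No complexity assumption is used. The exponent $2\tau-2$ persists when all $a_v$ and $b_v$ are zero.

(2) There is a fixed penalty function for which any $\varphi(\tau)\Delta^{c\tau}|I|^{O(1)}$ time algorithm, with the bounds written in binary, yields an $N^{(\log_{16}10)ck+O(1)}$ time algorithm for Minimum Weight $k$-Clique, for fixed $k$ and polynomially bounded weights. For pathwidth, $c=1$ is achievable. For treewidth, $c=1$ would solve weighted Max-Cut on $n$ vertices in $1.779^n$ time, up to polynomial factors.

(3) On trees, algebraic computation trees that handle every penalty function need depth $\Omega(n\log\Delta)$. This is caused by large lower bounds $a_v$, and non-convexity alone does not force it. If $\sum_va_v=O(n)$, for instance if $a_v\le d(v)$ for all $v$, then $O(n)$ arithmetic operations suffice for every $g$.

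Section 2 constructs the hard graphs. Sections 3, 4 and 5 prove (1), (2) and (3), respectively, and Section 6 discusses what remains open.

### 1.2 Related work

Onn [14] gave a dynamic program on bounded treewidth for the analogous subgraph problem with arbitrary degree costs. For the unweighted general factor problem with largest allowed degree $D$, Marx, Sankar and Schepper [12] obtained time $(D+1)^\tau n^{O(1)}$ and matching lower bounds under SETH. There, merging tables causes no loss in the exponent. For feasibility of non-negative integer programs of branch-width $\tau$, Fomin, Panolan, Ramanujan and Saurabh [7] excluded exponent $(1-\varepsilon)\tau$ under SETH, and noted the gap to the exponent $2\tau$ of dynamic programming. Their reduction produces instances of small path-width, so it cannot detect the cost of merging.

Lower bounds for $(\min,+)$ circuits were developed by Jerrum and Snir [8], whose parse trees we use. Korhonen [11] and Kluk and Nederlof [9] proved such bounds in terms of width parameters, and the bounds of [9] already hold for pathwidth. Closest to our argument is that of Komarath, Pandey and Rahul [10], who extract tree decompositions from parse trees of monotone circuits for homomorphism polynomials. We know of no earlier lower bound for MPDCO, or for the degree problems above, with exponent $c\tau$ for some $c>1$.

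Alman and Vassilevska Williams [1] recently obtained truly subquadratic $(\min,+)$ convolution, and refuted the hypothesis that Minimum Weight $k$-Clique needs $N^{k-o(1)}$ time. We therefore state (2) as a relation between exponents. Its proof borrows two devices from fast matrix multiplication. One is the use of words with complementary supports, from Strassen [17] and Cohn, Kleinberg, Szegedy and Umans [6]. The other is the separation of blocks by quadratic weights, from OpenAI's proof that $\omega\le9/4$ [15, Proposition 3.1].

## 2. Hard graphs of bounded treewidth

In this section, we first show that one penalty function can simulate different costs at different vertices. We then encode an auxiliary problem in a graph of small treewidth.

### 2.1 Simulating vertex costs

Let $M>\Delta$ be a power of two. Given *costs* $f_v:\{0,\dots,d(v)\}\to[0,M]$, put
$$F(\Lambda)=\sum_vf_v(d^-_\Lambda(v)).$$
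For $s,t\in[M]$, a cost has *type* $(s,t,w)$ if its value at $k$ is $0$ when $k=s$, is $w$ when $k=t\ne s$, and is $M$ otherwise.

We also define a fixed function $g^*$, with $g^*(0)=0$. For $x\ge1$, let $\mu=\mu(x)$ be the largest power of two with $\mu^4\le x$. Write $x\bmod\mu^4=s\mu^3+t\mu^2+w\mu+k$ with $s,t,w,k\in[\mu]$, and set
$$g^*(x)=\mu x+\begin{cases}0&\text{if }k=s,\\ w&\text{if }k=t\ne s,\\ \mu&\text{otherwise.}\end{cases}$$
Since $g^*(x)\le\mu(x)(x+1)\le g^*(x+1)$, this is a penalty function. It is integer valued, easy to evaluate, and grows as $O(x^{5/4})$.

**[Lemma 1]** In each of the following ways, we obtain an instance of MPDCO whose optimum is $\min_\Lambda F(\Lambda)$ plus an explicitly known constant.

(a) The graph is $G$, the bounds depend only on $G$, and $g$ depends on the costs.

(b) The graph is $G$ with leaves attached, its maximum degree is at most $2m+n+1$, all bounds are zero, and $g$ depends on the costs.

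(c) If every cost has a type with $w\in[M]$, then the graph is $G$, the bounds are below $2M^4$, and $g=g^*$.

In (a) and (b), every value of $g$ is a constant or a constant plus one prescribed value $f_v(k)$. These constants, and the constant added to the optimum, do not depend on the costs.

*Proof.* (a) Order the vertices, and put $o_v=2+\sum_{u<v}(d(u)+1)$ and $a_v=b_v=o_v+d(v)$. Then $v$ misses its interval by $o_v+d^-_\Lambda(v)$. The ranges $[o_v,o_v+d(v)]$ are disjoint. Define $g(x)=Mx+f_v(k)$ if $x=o_v+k$ with $0\le k\le d(v)$, and $g(x)=Mx$ elsewhere. This function is non-decreasing because the costs lie in $[0,M]$. The indegrees sum to $m$, so the penalty of $\Lambda$ is $K+F(\Lambda)$, where $K=M(m+\sum_vo_v)$.

(b) Attach $o_v$ new leaves to each $v$. Take $g$ from (a), and add $Q=K+nM+1$ to $g(x)$ for every $x\ge1$. If all new edges point to the leaves, the penalty is $nQ+K+F(\Lambda)<(n+1)Q$, where $\Lambda$ is the reverse of the orientation induced on $G$.

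In any orientation, the group formed by $v$ and its new leaves contains a vertex of positive outdegree. It contains two such vertices if some new edge points to $v$, because $o_v\ge2$. Hence all other orientations cost at least $(n+1)Q$.

(c) For a vertex of type $(s,t,w)$, use $o_v=M^4+sM^3+tM^2+wM$ and $a_v=b_v=o_v+d(v)$. For $0\le k\le d(v)$ we have $\mu(o_v+k)=M$, and so $g^*(o_v+k)=M(o_v+k)+f_v(k)$. The calculation in (a) applies. □

### 2.2 Construction of the graphs

**[Definition 1]** (Split Sum) Let $\rho,B\ge2$ be integers, $r=4\rho$ and $L=\binom r2$. A *solution* is a triple $\sigma=(x^1,x^2,x^3)$ of vectors in $[B]^r$ such that
$$x^1_i+x^2_i+x^3_i=B-1\qquad(i\in[r]).\tag{1}$$
Given non-negative weights $w^p_{ij}(\xi,\eta)$ for $p\in\{1,2,3\}$, $i<j$ and $\xi,\eta\in[B]$, the goal is to minimize
$$w(\sigma)=\sum_{p=1}^3\sum_{i<j}w^p_{ij}(x^p_i,x^p_j).$$

There are $(B(B+1)/2)^r$ solutions. We call $(p,i)$ a *position* and $(p,\{i,j\})$ a *slot*. This slot *contains* the positions $(p,i)$ and $(p,j)$. A solution uses exactly one weight in each of the $3L$ slots.

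**[Lemma 2]** There is a simple graph $G(\rho,B)$ with treewidth at most $\rho+1$, with $B^4\le\Delta\le120B^4$, and with $O(\rho^3B^4)$ vertices and edges, that has the following property. For weights in $[0,W]$ and a power of two $M>\max\{3LW,\Delta\}$, there are costs with
$$\min_\Lambda F(\Lambda)=\min_\sigma w(\sigma).$$
Each cost has a type $(s,t,w)$ in which $s$ and $t$ are independent of the weights, and $w$ is either $0$ or one prescribed weight. The graph, its tree decomposition and the costs can be constructed in polynomial time.

*Proof.* We first write Split Sum as a system of linear equations. Enumerate the pairs in $[r]$ as $e_1,\dots,e_L$. For each $p$ and $1\le\ell\le L$, introduce a vector $x^{p,\ell}\in[B]^r$ and $0/1$ variables $y^{p,\ell}_{\xi\eta}$ for $\xi,\eta\in[B]$. For $k\in[\rho]$, pack four coordinates into the number
$$R_k(x)=\sum_{j=0}^3(3B)^jx_{4k+j}.$$
The equations are
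$$\begin{aligned}
J_k:&\quad \textstyle\sum_pR_k(x^{p,1})=R_k(B-1,\dots,B-1),\\
C^p_{\ell,k}:&\quad R_k(x^{p,\ell})-R_k(x^{p,\ell+1})=0&&(1\le\ell<L),\\
S^p_\ell:&\quad \textstyle\sum_{\xi,\eta}(B^2+B\xi+\eta)\,y^{p,\ell}_{\xi\eta}-Bx^{p,\ell}_i-x^{p,\ell}_j=B^2&&(e_\ell=\{i<j\}).
\end{aligned}$$

The equations $C$ force all copies $x^{p,\ell}$ to equal one vector $x^p$. No carry occurs in base $3B$, so the equations $J$ are equivalent to (1). In $S^p_\ell$, the sum over $\xi,\eta$ must lie in $[B^2,2B^2-1]$. Hence exactly one of its variables is $1$, namely the one with $(\xi,\eta)=(x^p_i,x^p_j)$.

Give $y^{p,\ell}_{\xi\eta}$ the weight $w^p_{ij}(\xi,\eta)$. Replace each coordinate $x^{p,\ell}_i$ by a sum of $B-1$ variables with values in $\{0,1\}$ and weight zero. We obtain a $0/1$ system $Az=\mathbf b$ whose minimum weight is $\min_\sigma w(\sigma)$. It has $O(\rho^3)$ rows, and each column has between one and three non-zero entries. The coefficients of one expression $R_k$ now sum to
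$$(B-1)(1+3B+9B^2+27B^3),$$
which lies between $B^4$ and $40B^4$. Thus every row has $\ell_1$ norm at most $120B^4$. Every column has $\ell_1$ norm at most $55B^3$.

The graph has a vertex for each row $e$ and each variable $z$. Join $e$ and $z$ by $|A_{ez}|$ paths of length two, each with its own middle vertex. The bounds on size and degree follow. Assign types as follows:

- A variable $z$ of weight $w$ has type $(0,d(z),w)$.
- A middle vertex has type $(0,2,0)$ if $A_{ez}>0$, and type $(1,1,0)$ if $A_{ez}<0$.
- A row $e$ has type $(s,s,0)$, where $s=\mathbf b_e+\sum_{z:A_{ez}<0}|A_{ez}|$.

Suppose that no vertex pays $M$. Read indegree $0$ at a variable as $z=0$, and indegree $d(z)$ as $z=1$. A path between $z$ and $e$ then contributes $z$ to the indegree of $e$ if $A_{ez}>0$, and contributes $1-z$ otherwise. So $e$ has its prescribed indegree exactly when its equation holds. Conversely, every $0/1$ solution determines such an orientation, whose cost is the weight of the solution. Solutions exist and have weight at most $3LW<M$, so the two minima agree.

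It remains to give a tree decomposition. Write $C^p_{0,k}=J_k$. The root bag is $\{J_k\mid k\in[\rho]\}$. For each $p$, attach to the root a path of bags
$$X^p_{\ell,k}=\{S^p_\ell\}\cup\{C^p_{\ell,j}\mid j\le k\}\cup\{C^p_{\ell-1,j}\mid j\ge k\},$$
in lexicographic order of $(\ell,k)$ for $1\le\ell\le L$ and $k\in[\rho]$. The undefined rows $C^p_{L,j}$ are omitted. These bags have at most $\rho+2$ elements, and the bags containing a given row are connected.

All rows of a variable arising from $x^{p,\ell}_i$ lie in $X^p_{\ell,\lfloor i/4\rfloor}$, and the only row of $y^{p,\ell}_{\xi\eta}$ lies in $X^p_{\ell,0}$. For each variable, attach at that place a bag consisting of the variable and its rows. To this new bag, attach a bag of size three for each of the variable's paths. The new bags have at most $4\le\rho+2$ elements. □

## 3. Lower bound for pure dynamic programming

In this section, we show that a $(\min,+)$ circuit for Split Sum needs a separate gate for every solution. We then compare the resulting bound with upper bounds.

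### 3.1 $\Delta^{2\tau-2}$ lower bound

**[Lemma 3]** Consider a $(\min,+)$ circuit in which each input is a constant or a constant plus one weight of Split Sum. Suppose that, for some constant $K$, it outputs $K+\min_\sigma w(\sigma)$ whenever all weights lie in $[0,1]$. Then it has at least $(B(B+1)/2)^r$ addition gates.

*Proof.* A *parse tree* is obtained by unfolding the circuit from the output, keeping one child at every min gate and both children at every addition gate. The sum of its leaves is an affine form $c+u\cdot w$, where $u$ is a non-negative integer vector. The output of the circuit is the minimum of these finitely many forms. Let $\chi_\sigma$ be the $0/1$ vector with $w(\sigma)=\chi_\sigma\cdot w$. It has $3L$ ones and determines $\sigma$. We use three facts.

(i) *Every form has $c\ge K$. If $c=K$, then $u\ge\chi_\sigma$ for some solution $\sigma$.* The first claim follows by taking $w=0$. For the second, let $w$ be $0$ on the support of $u$ and $1$ elsewhere. The output is at most $K$, so some solution has weight zero.

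(ii) *Every solution $\sigma$ has a parse tree with form $K+\chi_\sigma\cdot w$.* Let $w$ be $0$ on the support of $\chi_\sigma$ and $1$ elsewhere. Then $\sigma$ is the unique optimum, and it remains so on a full-dimensional neighborhood of $w$ in the cube. Finitely many hyperplanes cannot cover this neighborhood, so one form is identically $K+\chi_\sigma\cdot w$. Fix such a tree $T_\sigma$ for each $\sigma$. Its non-constant leaves correspond bijectively to the slots.

(iii) *Suppose that a node of $T_\sigma$ and a node of $T_{\sigma'}$ are copies of the same gate or input. Exchanging their subtrees gives two parse trees whose coefficient vectors both belong to solutions.* The two new constants sum to $2K$, so both equal $K$ by (i). Hence each new coefficient vector dominates some $\chi$. The entries of the two vectors sum to $6L$, so equality holds for both. Since a solution uses each slot once, the exchanged subtrees contain the same set of slots.

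We now choose an addition gate for each $\sigma$. For a position $(p,i)$, let $U_{p,i}$ be the smallest connected subgraph of $T_\sigma$ that includes the leaves of all slots containing $(p,i)$. The subtrees $U_{p,i}$ and $U_{p,j}$ share the leaf of $(p,\{i,j\})$. By the Helly property of subtrees of a tree, $\bigcap_iU_{p,i}$ is non-empty. Let $t_p$ be a deepest node of this intersection.

A leaf lies in at most two of the $r\ge8$ subtrees $U_{p,i}$, so $t_p$ is not a leaf. If a min node lies in $U_{p,i}$, then so does its only child. Hence $t_p$ is an addition node.

Let $\nu$ be the median of $t_1,t_2,t_3$, that is, the node common to the three paths between them. It is one of the $t_p$ or has three neighbors, so it is also an addition node. Moreover,
$$\text{each component of }T_\sigma-\nu\text{ contains }t_p\text{ for at most one }p.\tag{2}$$
Assign to $\sigma$ the gate of which $\nu$ is a copy.

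Suppose that $\sigma$ and $\sigma'$ receive the same gate. In $T_\sigma$, divide the slots into three classes: $E_1$ below the left child of $\nu$, $E_2$ below the right child, and $E_3$ elsewhere. Apply (iii) at the left child, at the right child, and at $\nu$. For each $h\in\{1,2,3\}$, we obtain a solution $\sigma_h$ that uses the weights of $\sigma'$ on $E_h$ and those of $\sigma$ on all other slots. Consider any position $(p,i)$.

If its slots lie in more than one class, let $E_h$ be one of these classes. The value of $\sigma_h$ at $(p,i)$ equals both that of $\sigma'$ and that of $\sigma$.

Otherwise, all its slots lie in one class $E_h$. Then $U_{p,i}$, and hence $t_p$, lies in the corresponding component of $T_\sigma-\nu$. By (2), each position $(p',i)$ with $p'\ne p$ has a slot outside $E_h$. So $\sigma_h$ agrees with $\sigma$ at these two positions, and by (1) it also agrees with $\sigma$ at $(p,i)$. But $\sigma_h$ agrees with $\sigma'$ at $(p,i)$.

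In both cases $\sigma$ and $\sigma'$ agree at $(p,i)$. Thus $\sigma=\sigma'$, and the assignment of gates is injective. □

**[Theorem 2]** For every $\tau\ge3$ and infinitely many $\Delta$, there are a simple graph of treewidth at most $\tau$, maximum degree $\Delta$ and $O(\tau^3\Delta)$ vertices, and bounds $a,b$, for which every pure dynamic program has at least
$$(\Delta/480)^{2\tau-2}$$
gates. For each fixed $\tau\ge3$, a lower bound of $\Omega(\Delta^{2\tau-2})$ also holds with $a_v=b_v=0$ for all $v$, on graphs of treewidth at most $\tau$ with $O(\Delta^2)$ vertices.

*Proof.* Take $G(\tau-1,B)$ with $W=1$, and apply Lemma 1(a). As the weights range over $[0,1]$, a pure dynamic program becomes a circuit as in Lemma 3. Its size is at least
$$(B^2/2)^{4(\tau-1)}=(B^4/4)^{2\tau-2}\ge(\Delta/480)^{2\tau-2}.$$
For the second statement, apply Lemma 1(b) instead. For fixed $\tau$, the resulting graph has maximum degree $\Theta(B^4)$ and $O(B^8)$ vertices. Attaching leaves does not increase its treewidth. □

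Fixing a sufficiently large $\tau$ and letting $\Delta$ grow gives the next statement.

**[Corollary 1]** For no $\varepsilon>0$ and no function $\varphi$ does MPDCO have pure dynamic programs of size $\varphi(\tau)\Delta^{(2-\varepsilon)\tau}n^{O(1)}$, even when all bounds are zero.

### 3.2 Comparison with upper bounds

We recall the standard dynamic program. Take a nice tree decomposition with $O(\tau n)$ nodes, in which each edge is introduced once. At each node, index a table by the outdegrees of the bag vertices among the edges introduced below that node. Each entry stores the least total penalty of the forgotten vertices.

Introducing a vertex or an edge takes $O((\Delta+1)^{\tau+1})$ operations. So does forgetting $v$, where we add $P_{v,k}$ and minimize over $k$. At a join node the index vectors add. If we read them in base $\Delta+1$, attainable vectors produce no carry. A join is therefore a $(\min,+)$ convolution of length $(\Delta+1)^{\tau+1}$.

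This gives a pure dynamic program with $O(\tau n(\Delta+1)^{2\tau+2})$ gates, so Theorem 2 determines the exponent up to an additive constant. A path decomposition has no joins and needs only $O(\tau n(\Delta+1)^{\tau+1})$ gates. The decomposition in Lemma 2 consists of just three paths with small bags attached. One branching point of this kind already doubles the exponent.

**[Remark 3]** The restriction to min and $+$ matters. By [1], there is $\delta>0$ such that $(\min,+)$ convolution of length $D$, with integer entries of size $D^{O(1)}$, takes $O(D^{2-\delta})$ time. Pad the tables to length at least $n$. For fixed $\tau$ and polynomially bounded integer penalties, MPDCO is then solved in $O(n((\Delta+1)^{\tau+1}+n)^{2-\delta})$ time.

## 4. Conditional lower bound for general algorithms

In this section, we ask whether unrestricted algorithms can bring the exponent all the way down to $\tau$. We show that Split Sum can encode more than $B^{1.2}$ choices in each coordinate.

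### 4.1 Encoding four choices in one sum

Consider three triples in $[N]^3$,
$$u_1=(h_1,\gamma_1,\alpha_1),\qquad u_2=(h_2,\gamma_2,\beta_2),\qquad u_3=(h_3,\alpha_3,\beta_3).$$
Call them *consistent* if $h_1=h_2=h_3$, $\gamma_1=\gamma_2$, $\alpha_1=\alpha_3$ and $\beta_2=\beta_3$. Consistent triples correspond to quadruples $(h,\alpha,\beta,\gamma)\in[N]^4$. The next lemma puts the devices of [17, 6] and [15] into the form that we need.

**[Lemma 4]** For $N\ge2$, one can compute in time polynomial in $N$ an integer $B=O(N^{\log_210}\log^{O(1)}N)$, injections $\phi_p:[N]^3\to[B]$, and integer functions $q_p$ on $[N]^3$ with $|q_p|\le N^2$, for $p=1,2,3$, such that:

(a) Consistent triples satisfy $\sum_p\phi_p(u_p)=B-1$ and $\sum_pq_p(u_p)=0$.

(b) Inconsistent triples with $\sum_p\phi_p(u_p)=B-1$ satisfy $\sum_pq_p(u_p)\ge1$.

*Proof.* Let $t$ be the least even integer with $\binom t{t/2}\ge N$. Then $N\le2^t=O(N\log N)$. Choose distinct sets $H_h\subseteq[t]$ of size $t/2$ for $h\in[N]$. Also assign distinct words in $\{1,2,3,4\}^{t/2}$ to the elements of $[N]$.

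Let $X(h,\alpha)$ be the integer whose $t$ digits in base five spell the word of $\alpha$ on $H_h$ and are zero elsewhere. Define $Y(h,\beta)$ in the same way, using the complement of $H_h$. Put $Z(h,\alpha,\beta)=X(h,\alpha)+Y(h,\beta)$. All $t$ digits of $Z$ are non-zero. Writing $s(\cdot)$ for the digit sum in base five, define
$$\begin{aligned}
\psi_1(h,\gamma,\alpha)&=(X,\ s(X),\ \gamma-2h),&q_1&=h\gamma-h^2,\\
\psi_2(h,\gamma,\beta)&=(Y,\ s(Y),\ -\gamma),&q_2&=-h\gamma,\\
\psi_3(h,\alpha,\beta)&=(-Z,\ -s(Z),\ 2h),&q_3&=h^2.
\end{aligned}$$
For consistent triples, both $\sum_p\psi_p$ and $\sum_pq_p$ vanish.

Conversely, suppose that $\sum_p\psi_p(u_p)=0$. Then $X+Y=Z$ and $s(X)+s(Y)=s(Z)$. Each carry lowers the digit sum by four, so there is no carry. The supports of $X$ and $Y$ must therefore cover $[t]$. This gives $H_{h_2}\subseteq H_{h_1}$, and hence $h_1=h_2=:h$. The third coordinate gives $\gamma_1-\gamma_2=2(h-h_3)$, so
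$$\sum_pq_p(u_p)=h(\gamma_1-\gamma_2)-h^2+h_3^2=(h-h_3)^2.$$
If this is zero, then $h_3=h$ and $\gamma_1=\gamma_2$. Comparing digits then gives $\alpha_1=\alpha_3$ and $\beta_2=\beta_3$, so the triples are consistent.

To pass from vectors to integers, put $\lambda(v)=v_1+3\cdot5^t(v_2+13t\,v_3)$. A sum $v=\sum_p\psi_p(u_p)$ has $|v_1|<3\cdot5^t$ and $|v_2|<13t$, so $\lambda(v)=0$ only if $v=0$. Also $|\lambda(\psi_p)|\le D:=100\,tN5^t$. The choices $\phi_p=D+\lambda(\psi_p)$ and $B=3D+1$ give (a), (b) and the bound on $B$.

Finally, suppose that $\phi_p(u)=\phi_p(u')$ with $q_p(u')\le q_p(u)$. Complete $u$ to three consistent triples, and replace $u$ by $u'$. By (b), the result is still consistent. Any two of three consistent triples determine the third, so $u'=u$. □

### 4.2 Reduction from Minimum Weight Clique

Minimum Weight $k$-Clique asks for a $k$-clique of least total edge weight in a graph with $N$ vertices and edge weights in $\{0,\dots,W\}$, where $W\ge2$.

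**[Theorem 4]** Let $c>0$. Suppose that MPDCO with the fixed penalty function $g^*$, given a tree decomposition of width at most $\tau$, can be solved in $\varphi(\tau)\Delta^{c\tau}|I|^{O(1)}$ time, where $|I|$ is the input length with the bounds in binary. Then Minimum Weight $k$-Clique can be solved in time
$$\varphi'(k)\,N^{(\log_{16}10)\,ck+O(1)}(\log W)^{O(1)}$$
for some function $\varphi'$, where the $O(1)$ terms are independent of $k$. The same conclusion follows from such an algorithm for instances in which all bounds are zero and an integer valued $g$ is given as a table of binary numbers.

*Proof.* We solve a more general problem: minimize a sum of terms, one for each pair of $k$ variables with values in $[N]$, where each term takes values in $\{0,\dots,W\}$. The clique problem reduces to this by giving a prohibitive value to non-edges and repeated vertices, which multiplies $W$ by $O(k^2)$. After adding at most 32 dummy variables, we may assume that $k=4r=16\rho$ with $\rho\ge2$. Name the variables $h_i,\alpha_i,\beta_i,\gamma_i$ for $i\in[r]$.

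We build an instance of Split Sum, with $B$ from Lemma 4. A value at position $(p,i)$ is *valid* if it lies in the image of $\phi_p$. It then decodes to $(h_i,\gamma_i,\alpha_i)$, $(h_i,\gamma_i,\beta_i)$ or $(h_i,\alpha_i,\beta_i)$, for $p=1,2,3$ respectively.

Each variable is missing for at most one $p$. Hence any two variables can be read from the two positions of some slot. Assign their term to one such slot. Put $Q=k^2W+1$. For each position $(p,i)$, assign the additional non-negative term $Q(q_p+N^2)$, evaluated at the decoded triple, to one slot containing that position.

If both values in a slot are valid, its weight is the sum of the terms assigned to it. Otherwise its weight is $Q'=(3rN^2+1)Q$.

A solution with an invalid value has weight at least $Q'$. By Lemma 4, so does a solution with valid values whose triples are inconsistent for some $i$. The remaining solutions correspond bijectively to the assignments of the $k$ variables. Each has weight $3rN^2Q$ plus the value of its assignment, and this total is less than $Q'$. Thus the optimum of Split Sum determines the desired minimum.

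Apply Lemma 2 and then Lemma 1(c), or Lemma 1(b) for the last statement. The resulting instance is constructed in time polynomial in $k$, $N$ and $\log W$. It has width at most $\tau=k/16+1$, and $\Delta=O(k^3B^4)$. Up to a factor depending only on $k$, the quantity $\Delta^{c\tau}$ is at most
$$B^{ck/4+4c}\le N^{(\log_210)\,ck/4+O(1)}(2\log N)^{O(k)}.$$
The last factor is at most $N$ times a function of $k$, and $(\log_210)/4=\log_{16}10$. □

**[Corollary 2]** If the hypothesis of Theorem 4 holds with $c=1$, then Minimum Weight $k$-Clique is solvable in $N^{0.8305k+O(1)}(\log W)^{O(1)}$ time for every fixed $k$. Moreover, Max-Cut on $n$ vertices with weights in $\{0,\dots,W\}$ is solvable in $O(1.779^n(\log W)^{O(1)})$ time.

*Proof.* We have $\log_{16}10<0.8305$. For Max-Cut, split the vertices into $k$ nearly equal groups, and regard the bipartition of each group as one variable with $N=2^{\lceil n/k\rceil}$ values. The uncut weight is a sum of pairwise terms. The proof of Theorem 4 gives time $10^{n/4}2^{O(n/k)}(\log W)^{O(1)}$ for fixed $k$. Since $10^{1/4}<1.7783$, a large constant $k$ suffices. □

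For comparison, the algorithm of [1] lowers the clique exponent by less than $0.001k$. Even an $O(N^{2.5})$ time algorithm for minimum weight triangles would give only $N^{5k/6+O(1)}$ by the usual division into three groups, and $5/6>0.8305$.

## 5. Optimal time for trees

In this section, we show that the logarithmic factor in the tree algorithm of [2] is necessary in general, and that it disappears when the lower bounds are small.

### 5.1 $\Omega(n\log\Delta)$ lower bound for general case

An algebraic computation tree performs arithmetic operations and sign tests on real inputs. Ben-Or [4] proved that deciding membership in a subset of $\mathbb R^N$ with $Y$ connected components needs depth at least $c_1\log Y-c_2N$, for absolute constants $c_1,c_2>0$.

**[Theorem 5]** For all sufficiently large $\Delta$ and all $n>\Delta$, there are a tree with at most $n$ vertices and maximum degree at most $\Delta$, and bounds $a,b$, with the following property. Any algebraic computation tree that computes the optimum from the values $P_{v,k}$, for every penalty function, has depth $\Omega(n\log\Delta)$.

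*Proof.* Take $s=\lfloor n/\Delta\rfloor$ stars with $D=\Delta-2$ leaves each. Join the centers of consecutive stars through new vertices of degree two. Put $H=\Delta(\Delta+1)/2$, and let $M>sH$ be a power of two. For $x\in[1,D]^{sD}$, define costs as follows:

- Leaf $i$ of star $j$ pays $x_{ji}$ at indegree zero, and nothing at indegree one.
- A center pays $H-k(k+1)/2$ at indegree $k$.
- A connecting vertex pays nothing at indegree two, and $M$ otherwise.

Directing all edges away from the centers costs $sH<M$. So every connecting vertex has indegree two in an optimal orientation, and
$$\min_\Lambda F(\Lambda)=sH+\sum_j\ \min_{S\subseteq[D]}\Big(\sum_{i\in S}x_{ji}-\frac{|S|(|S|+1)}2\Big).$$
This equals $sH$ exactly when $\sum_{i\in S}x_{ji}\ge|S|(|S|+1)/2$ for all $j$ and $S$.

For fixed $j$, these inequalities and the equation $\sum_ix_{ji}=D(D+1)/2$ describe the convex hull of the permutations of $(1,\dots,D)$ [16]. By strict convexity, the only points of this hull with $\sum_ix_{ji}^2=\sum_{i=1}^Di^2$ are the permutations themselves.

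The range of $x$ and both families of equations can be tested in $O(n)$ steps. By Lemma 1(a), the values $P_{v,k}$ can also be computed from $x$ in $O(n)$ steps. A computation of the optimum therefore decides, with $O(n)$ extra steps, membership in a set of $(D!)^s$ isolated points of $\mathbb R^{sD}$. Ben-Or's theorem gives depth at least $c_1s\log D!-O(n)=\Omega(n\log\Delta)$. □

### 5.2 $O(n)$ time algorithm for small lower bounds

As in [2], arithmetic operations and evaluations of $g$ take constant time. Root the tree, and let $T_w$ be the subtree at $w$. The algorithm of [2, Section 4.1] computes the least penalty within $T_w$ for each direction of the edge above $w$. Let $h(T_w)$ be the difference of these two values. At a vertex $v$, the algorithm sorts the numbers $h(T_w)$ of the children, and does $O(d(v))$ further work. We change only the sorting routine, to the multiset sorting of Munro and Spira [13].

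**[Theorem 6]** Let $A=\sum_va_v$. For every penalty function, MPDCO on trees can be solved in $O(n\log(2+\min\{\Delta,A/n\}))$ time.

*Proof.* Sort by finding the median in linear time [5], setting aside all elements equal to it, and recursing on the smaller and the larger elements. In a list of length $d$, a value of multiplicity $d'$ takes part in at most $1+\log_2(d/d')$ rounds. In particular, the total time is $O(n\log(2+\Delta))$.

For the other bound, replace $b_v$ by $\min\{b_v,\max\{a_v,d(v)\}\}$, which changes no penalty. Label $v$ with $(a_v,b_v)$. Children whose labeled rooted subtrees are isomorphic have the same value of $h$.

Suppose that the $d$ children of $v$ form isomorphism classes of sizes $d_1,d_2,\dots$, and put $\pi_v=d!/\prod_id_i!$. Since $d!\ge(d/e)^d$ and $d_i!\le d_i^{d_i}$, the sorting time at $v$ is
$$O\Big(d+\sum_id_i\log\frac d{d_i}\Big)=O(d+\log\pi_v).$$

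By induction on the height, reordering children produces exactly $\prod_v\pi_v$ distinct labeled ordered trees. Each of them is specified by one of at most $4^n$ shapes, together with a sequence of $2n$ non-negative integers whose sum is at most $2A+2n$. Therefore
$$\prod_v\pi_v\le4^n\binom{2A+4n}{2n}\le4^n\big(e(2+A/n)\big)^{2n}.$$
Taking logarithms bounds the total time by $O(n\log(2+A/n))$. □

## 6. Concluding remarks

We have shown that, for arbitrary penalty functions, the $O(n\log\Delta)$ bound on trees is optimal for algebraic computation trees, and that the exponent $2\tau$ on treewidth $\tau$ is optimal, up to an additive constant, for pure dynamic programming.

For unrestricted algorithms we do not determine the best coefficient of $\tau$. With integer penalties that are polynomially bounded for each fixed $\tau$, Remark 3 puts it below $2$. Theorem 4 puts it at or above $\log_{10}16=1.204\ldots$ times the best coefficient of $k$ for Minimum Weight $k$-Clique. A smaller exponent for $B$ in Lemma 4 would raise this factor directly.

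The penalty functions in our lower bounds are neither convex nor concave. Convex penalties are easy on all graphs [2], and it remains open whether concave penalties admit a smaller exponent on graphs of bounded treewidth.
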